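\documentclass{siamart220329}
\usepackage{amsfonts,amssymb,algorithmic}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{range}}

\title{Two-dimensional greedy randomized Kaczmarz methods with a nearly optimal convergence factor for every matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Xiao and Zhang estimated the convergence factors of Kaczmarz methods that project onto two equations of a consistent $m\times n$ linear system at a time. For a given matrix, the best one-step factor available to such a method is the factor $1-\gamma$ of the rule that compares all pairs of rows, at a cost of order $m^2$ per iteration. We construct a greedy randomized method in which every iteration multiplies the squared error by at most $1-(1-\epsilon)\gamma$, for any fixed $\epsilon>0$ and every outcome of the random choices. With $AA^*$ stored, it needs $O(m+n)$ expected operations per iteration, as the earlier greedy methods do, together with $O(\log m\log(2/(\tau\gamma)))$ passes over $AA^*$ in a whole run to relative error $\tau$. For every matrix, its worst-case number of iterations to halve the error is within an absolute constant of that of the best sequence of pairs. The earlier rules can be slower by an arbitrarily large factor. A variant that never forms $AA^*$ attains a constant fraction of $\gamma$.
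\end{abstract}

\section{Introduction}\label{sec1}
We study the iterative solution of a consistent linear system
\begin{equation}\label{1-1}
A\x=\vb,
\end{equation}
where $A\in\mathbb{C}^{m\times n}$ has nonzero rows $\va_1,\dots,\va_m$ and rank at least two. The target is the least-norm solution $\x_\star=A^\dagger\vb$.

The Kaczmarz method \cite{Kac} projects the iterate onto one equation at a time. Strohmer and Vershynin \cite{SV} proved linear convergence for a random choice of the equation, and greedy choices were analyzed by Nutini et al.\ \cite{Nut} and by Bai and Wu \cite{BW}. Needell and Ward \cite{NW} showed that two equations used together can do much better when the rows are correlated. The resulting two-dimensional iteration is
\begin{equation}\label{1-2}
\x_{k+1}=\x_k+A_{S_k}^\dagger(\vb_{S_k}-A_{S_k}\x_k),\qquad S_k=\{i_k,j_k\},
\end{equation}
where the subscript selects rows. A method of this kind is determined by its rule for choosing $S_k$. We say that the rule has \emph{gap} $\zeta$ if each step multiplies $\|\x_k-\x_\star\|_2^2$ by at most $1-\zeta$, either surely or in expectation.

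Li, Xiao and Zhang \cite{LXZ} proposed several rules. Their randomized method (TRK) draws a pair with probability proportional to the squared area spanned by its rows. Their greedy randomized method (TGRK) draws the two indices from rows with large residuals, and their semi-randomized method (TSRK) takes the two largest normalized residuals. For TRK and TSRK they give the gaps
\begin{equation}\label{1-3}
\frac{2\lambda_{\min}(\|A\|_F^2-\|A\|_2^2)}{\|A\|_F^4-\|AA^*\|_F^2}
\qquad\text{and}\qquad
\frac{\lambda_{\min}-\rho_k^2}{\Omega^2-\rho_k^2},
\end{equation}
respectively, and their estimate for TGRK is similar to the second. Here $\lambda_{\min}$ is the smallest nonzero eigenvalue of $A^*A$, $\rho_k$ is the norm of the row with the largest normalized residual, and $\Omega=\sum_i\|\va_i\|_2-\min_i\|\va_i\|_2$.

TRK is the two-row case of volume sampling, which was studied by Rodomanov and Kropotov \cite{RK} and by Xiang, Xie and Zhang \cite{XXZ}. Their formula for the mean projector gives the exact one-step gap of TRK,
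\begin{equation}\label{1-4}
\mu=\mu(A)=\frac{2\lambda_{\min}(\|A\|_F^2-\lambda_{\min})}{\|A\|_F^4-\|AA^*\|_F^2},
\end{equation}
which is at least as large as both numbers in \eqref{1-3}. The largest gap that any rule can have on the matrix $A$ is
\begin{equation}\label{1-5}
\gamma=\gamma(A)=\min_{\vv\in\ran(A^*),\ \|\vv\|_2=1}\ \max_{|S|=2}\ \|A_S^\dagger A_S\vv\|_2^2 .
\end{equation}
It is attained by the max-distance rule of Gower, Molitor, Moorman and Needell \cite{GMMN}, applied to all pairs. That rule costs order $m^2$ per iteration, against $O(m+n)$ for TGRK and TSRK, when $AA^*$ is stored. The cheaper rules really are slower. In Example~\ref{ex1} we have $\gamma\ge2/m$, while TRK, TGRK and TSRK need arbitrarily many iterations.

Our main result, Theorem~\ref{main}, shows that the gap $(1-\epsilon)\gamma$ can be had at the lower cost. For fixed $\epsilon$ the comparison is as follows.
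\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Rule & Gap & Holds & Cost per iteration\\ \hline
TRK \cite{LXZ,XXZ} & $\mu\le\gamma$ & in expectation & $O(n+\log m)$\\
TSRK \cite{LXZ} & see \eqref{1-3} & surely & $O(m+n)$\\
Best of all pairs \cite{GMMN} & $\gamma$ & surely & $O(m^2+n)$\\
Algorithm~\ref{alg3} & $(1-\epsilon)\gamma$ & surely & $O(m+n)$ expected\\ \hline
\end{tabular}
\end{center}
In addition, Algorithm~\ref{alg3} makes $O(\log m\log(2/(\tau\gamma)))$ passes over all pairs before the relative error reaches $\tau$. It needs no estimate of $\gamma$ or of any singular value, and it keeps the gap $\mu$ in expectation. Methods with momentum or larger blocks, such as \cite{AQRY,DNRY}, are not of the form \eqref{1-2}. They can be faster on some matrices, and our optimality statements do not cover them.

The proof has two parts. First, the length of the step \eqref{1-2} is a difference quotient of two one-row steps, so the longest step is a Lipschitz constant. A graph spanner with $2m$ edges therefore finds it within a factor $O(\log m)$. Second, we remove this factor by sampling pairs at random and remembering the few good pairs that the samples miss. An average of iterates, used only in the analysis, shows that $O(\log m)$ misses justify lowering the acceptance threshold.

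Several tools are borrowed. The spanner is that of Alth\"ofer et al.\ \cite{ADD}, in the form given by Roditty and Zwick \cite{RZ}. Spanners were used to thin out Lipschitz constraints in \cite{GKK}, and related subquadratic dictionaries for two-sparse combinations appear in the work of Kelner et al.\ \cite{KKMR} on sparse regression. Collecting the constraints missed by a random sample is Clarkson's idea \cite{Cla}. Thresholds with caches are used in lazy conditional gradient methods \cite{BPZ}, and bounding a greedy iterate through the length of its path goes back to DeVore and Temlyakov \cite{DT}.

Section~\ref{sec2} fixes the notation and compares the gaps above. Section~\ref{sec3} presents the methods and proves their convergence and optimality. Section~\ref{sec4} contains two examples, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
Let $\cP$ be the set of two-element subsets of $\{1,\dots,m\}$. For $S\in\cP$ put $P_S=A_S^\dagger A_S$, and for a single row put $P_i=\va_i^*\va_i/\|\va_i\|_2^2$. The length of the step \eqref{1-2} from $\x$ with the pair $S$ is
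\[
d_S(\x)=\|A_S^\dagger(\vb_S-A_S\x)\|_2=\|P_S(\x-\x_\star)\|_2 .
\]
We always take $\x_0\in\ran(A^*)$, and write $\e_k=\x_k-\x_\star$ and $\ell_k=d_{S_k}(\x_k)$. Then $\e_k\in\ran(A^*)$, and
\begin{equation}\label{2-1}
\e_{k+1}=\e_k-P_{S_k}\e_k,\qquad \|\e_{k+1}\|_2^2=\|\e_k\|_2^2-\ell_k^2 .
\end{equation}
For other starting points the results hold with $\x_\star$ replaced by the solution nearest to $\x_0$. The methods stop if $\e_k=0$, so in the proofs we assume $\e_k\ne0$. The symbol $\mathbb{E}_k$ denotes expectation conditional on the first $k$ iterations.

Define
\[
g_{ij}=\frac{\va_i\va_j^*}{\|\va_i\|_2\|\va_j\|_2},\qquad
s_{ij}=\sqrt{1-|g_{ij}|^2},\qquad
r_i=\frac{b_i-\va_i\x}{\|\va_i\|_2}.
\]
Thus $s_{ij}$ is the sine of the angle between two rows, and TRK draws $\{i,j\}$ with probability proportional to $\|\va_i\|_2^2\|\va_j\|_2^2s_{ij}^2$. Inverting the $2\times2$ Gram matrix gives
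\begin{equation}\label{2-2}
d_{\{i,j\}}(\x)^2=\frac{|r_i|^2+|r_j|^2-2\re(\overline{r_i}\,g_{ij}r_j)}{s_{ij}^2}
\end{equation}
if $s_{ij}>0$, while $d_{\{i,j\}}(\x)=|r_i|$ if $s_{ij}=0$.

We count operations in exact arithmetic, with unit cost for a random number. Except in Section~\ref{sec34}, we assume that $AA^*$ is stored and that the initial residual is given. Then \eqref{2-2} costs $O(1)$, and a step \eqref{1-2} with its residual update costs $O(m+n)$.

The following identity is the simplest case of the classical theory of two projections \cite{Hal}.

\begin{lemma}\label{lem-id}
For $i\ne j$ we have $(P_i-P_j)^2=s_{ij}^2P_{\{i,j\}}$. Hence, for all $\vv\in\mathbb{C}^n$,
\begin{equation}\label{2-3}
\|P_i\vv-P_j\vv\|_2=s_{ij}\|P_{\{i,j\}}\vv\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
Both sides vanish if the rows are parallel. Otherwise the Hermitian matrix $P_i-P_j$ vanishes on the orthogonal complement of the plane $\ran(P_{\{i,j\}})$. Its trace is zero, and the trace of its square is $2-2|g_{ij}|^2$. Its eigenvalues on that plane are therefore $\pm s_{ij}$.
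\end{proof}

\begin{lemma}\label{lem-cmp}
If $S$ is drawn as in TRK, then $\mathbb{E}\|P_S\vv\|_2^2\ge\mu\|\vv\|_2^2$ for $\vv\in\ran(A^*)$. Consequently $\gamma(A)\ge\mu(DA)$ for every nonsingular diagonal matrix $D$. Both numbers in \eqref{1-3}, when defined, are at most $\mu$.
\end{lemma}
\begin{proof}
Let $H=A^*A=\sum_i\|\va_i\|_2^2P_i$ and $F=\|A\|_F^2$. By Lemma~\ref{lem-id},
\[
\sum_{i<j}\|\va_i\|_2^2\|\va_j\|_2^2s_{ij}^2P_{\{i,j\}}
=\frac12\sum_{i,j}\|\va_i\|_2^2\|\va_j\|_2^2(P_i-P_j)^2=FH-H^2 .
\]
The weights on the left add up to $(F^2-\|H\|_F^2)/2$. Let $\lambda_1\ge\dots\ge\lambda_r=\lambda_{\min}$ be the nonzero eigenvalues of $H$. They lie in $[\lambda_r,F-\lambda_r]$, so $\lambda_i(F-\lambda_i)\ge\lambda_r(F-\lambda_r)$. This proves the first claim. The second follows because a maximum is at least a mean, and row scaling does not change any $P_S$.

The first number in \eqref{1-3} is clearly at most $\mu$. For the second, note that
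\[
\tfrac12(F^2-\|H\|_F^2)=\sum_{i<j}\lambda_i\lambda_j\le(F-\lambda_r)(F-\lambda_1),
\]
so $\mu\ge\lambda_r/(F-\lambda_1)$. Also $\Omega^2\ge F-\min_i\|\va_i\|_2^2\ge F-\lambda_1\ge\lambda_r$ and $\Omega\ge\rho_k$. The second number is thus at most $\lambda_r/\Omega^2\le\mu$.
\end{proof}

\section{Two-dimensional greedy Kaczmarz-type methods}\label{sec3}
We begin with a deterministic method that searches a fixed list of pairs and loses a factor $O(\log^2m)$ in the gap. We then remove this loss by randomization, and show that the result is close to optimal. Finally we treat matrices for which $AA^*$ is too large to form.

\subsection{Greedy selection from a fixed list}\label{sec31}
Regard a list $\cL\subseteq\cP$ as a graph on $\{1,\dots,m\}$ in which the edge $\{i,j\}$ has length $s_{ij}$. We say that $\cL$ has \emph{stretch} $\Lambda$ if any two indices $i,j$ are joined in $\cL$ by a path of length at most $\Lambda s_{ij}$. Algorithm~\ref{alg1} builds such a list, independently of $\vb$, and Algorithm~\ref{alg2} uses it.

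\begin{algorithm}
\caption{List of pairs \cite{ADD,RZ}}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $AA^*$
\ENSURE $\cL$, $\Lambda$
\STATE Put $h=\lceil\log_2m\rceil$, $\Lambda=2h-1$ and $\cL=\emptyset$.
\STATE Visit the pairs in order of nondecreasing $s_{ij}$. Add $\{i,j\}$ to $\cL$ unless $i$ and $j$ are already joined in $\cL$ by a path with at most $\Lambda$ edges.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Two-dimensional greedy Kaczmarz method with a fixed list}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $A$, $\vb$, $\x_0$, $\cL$
\FOR{$k=0,1,2,\dots$}
\STATE Choose $S_k\in\cL$ maximizing $d_S(\x_k)$, and compute $\x_{k+1}$ by \eqref{1-2}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma is known \cite{ADD,RZ}. We include its short proof.

\begin{lemma}\label{lem-list}
Algorithm~\ref{alg1} returns a list of at most $2m$ pairs with stretch $\Lambda$, and it can be carried out in $O(m^2\log m)$ operations.
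\end{lemma}
\begin{proof}
A rejected pair is joined by at most $\Lambda$ edges, none of them longer than the pair itself. This gives the stretch.

The graph has no cycle with at most $2h$ edges, because the last edge of such a cycle would have been rejected. Suppose $|\cL|>2m$. Repeated deletion of vertices of degree at most two then leaves a nonempty subgraph of minimum degree at least three. From any of its vertices there are at least $3\cdot2^{h-1}>m$ nonbacktracking walks with $h$ edges. Their endpoints are distinct, since there are no short cycles. This is impossible.

Sorting costs $O(m^2\log m)$. For each source vertex, label every vertex with the least number of edges in a path from the source, truncated at $2h$. After an insertion, relax the new edge and propagate the decreases. A label decreases at most $2h$ times, and each decrease costs the degree of its vertex. The total is $O(hm)$ per source.
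\end{proof}

\begin{theorem}\label{thm-list}
If $\cL$ has stretch $\Lambda$, then for every $\x$,
\begin{equation}\label{3-1}
\max_{S\in\cP}d_S(\x)\le\Lambda\max_{S\in\cL}d_S(\x).
\end{equation}
Consequently the iterates of Algorithm~\ref{alg2} satisfy $\|\e_{k+1}\|_2^2\le(1-\gamma/\Lambda^2)\|\e_k\|_2^2$.
\end{theorem}
\begin{proof}
Since $A$ has rank at least two, the span of a parallel pair is contained in that of a nonparallel pair. So the left side of \eqref{3-1} is attained at some $\{i,j\}$ with $s_{ij}>0$. Let $i=i_0,i_1,\dots,i_q=j$ be a path in $\cL$ of length at most $\Lambda s_{ij}$, and let $\e=\x-\x_\star$. Using \eqref{2-3} twice, we get
\[
\begin{aligned}
s_{ij}\,d_{\{i,j\}}(\x)&=\|P_i\e-P_j\e\|_2\le\sum_{t=1}^q\|P_{i_{t-1}}\e-P_{i_t}\e\|_2\\
&=\sum_{t=1}^q s_{i_{t-1}i_t}\,d_{\{i_{t-1},i_t\}}(\x)\le\Lambda s_{ij}\max_{S\in\cL}d_S(\x).
\end{aligned}
\]
This is \eqref{3-1}. The last claim follows from \eqref{1-5} and \eqref{2-1}.
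\end{proof}

\subsection{Greedy randomized selection with memory}\label{sec32}
To remove the factor $\Lambda^2$, we keep a threshold $\theta$ and look for a step of length at least $\theta$ in a short list of candidates. If there is none, we scan all pairs. The pairs that reach the threshold in such a scan are likely to be few, because a random sample has just missed them. We store them in a set $\cW_1$, from which later iterations also sample. A pair that is missed twice enters a much smaller set $\cW_2$, which is always searched in full.

\begin{algorithm}
\caption{Two-dimensional greedy randomized Kaczmarz method with memory}\label{alg3}
\begin{algorithmic}[1]
\REQUIRE $A$, $\vb$, $\x_0$, $\epsilon\in(0,1/2]$
\STATE Compute $\cL$ and $\Lambda$ by Algorithm~\ref{alg1}. Put $\eta=\epsilon/8$ and $R=\lceil2\Lambda/\eta\rceil$.
\STATE Put $\theta=+\infty$, $c=0$ and $\cW_1=\cW_2=\emptyset$.
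\FOR{$k=0,1,2,\dots$}
\STATE Take as candidates all pairs in $\cL\cup\cW_2$, $m$ independent uniform samples from $\cP$, $m$ independent uniform samples from $\cW_1$ if it is nonempty, the pair chosen by TSRK at $\x_k$, and one pair drawn as in TRK.
\STATE Let $S_k$ be a candidate maximizing $d_S(\x_k)$.
\IF{$d_{S_k}(\x_k)<\theta$}
\STATE \emph{Scan:} replace $S_k$ by a maximizer of $d_S(\x_k)$ over $\cP$, and compute $\cV_k=\{S\in\cP: d_S(\x_k)\ge\theta\}$.
\IF{$|\cV_k|\le\frac{\ln m}{m}|\cP|$ and $|\cV_k\cap\cW_1|\le\frac{\ln m}{m}|\cW_1|$}
\STATE \emph{Record:} put $\cW_2\leftarrow\cW_2\cup(\cV_k\cap\cW_1)$, then $\cW_1\leftarrow\cW_1\cup\cV_k$ and $c\leftarrow c+1$.
\ENDIF
\IF{$\cV_k=\emptyset$ or $c=R$}
\STATE \emph{Lower:} put $\theta\leftarrow\min\{\theta,d_{S_k}(\x_k)\}/(1+\eta)$, $c\leftarrow0$ and $\cW_1,\cW_2\leftarrow\emptyset$.
\ENDIF
\ENDIF
\STATE Compute $\x_{k+1}$ by \eqref{1-2}.
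\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $\{\x_k\}$ be generated by Algorithm~\ref{alg3}.

{\rm(i)} For every outcome of the random choices and every $k\ge0$,
\begin{equation}\label{3-2}
\|\x_{k+1}-\x_\star\|_2^2\le\bigl(1-(1-\epsilon)\gamma\bigr)\|\x_k-\x_\star\|_2^2 .
\end{equation}
Moreover, $\mathbb{E}_k\|\e_{k+1}\|_2^2\le(1-\mu)\|\e_k\|_2^2$, and each step reduces the error at least as much as a TSRK step from the same point.

{\rm(ii)} For $0<\tau<1$, the method reaches $\|\e_k\|_2\le\tau\|\e_0\|_2$ within
\[
K=\left\lceil\frac{2\ln(1/\tau)}{(1-\epsilon)\gamma}\right\rceil
\]
iterations. The expected number of operations until then, including Algorithm~\ref{alg1}, is
\begin{equation}\label{3-3}
O\left(\bigl(m+n+\epsilon^{-2}\log^4m\bigr)K+\epsilon^{-2}m^2\log m\,\log\frac{2}{\tau\gamma}\right).
\end{equation}
\end{theorem}

We prepare the proof with two lemmas, both valid for every outcome. Let $\theta_k$ be the value of $\theta$ at the end of iteration $k$. Call $k$ a \emph{lowering} if the threshold is lowered in that iteration. Since $\theta$ starts at $+\infty$, the index $0$ is a lowering with $\cV_0=\emptyset$. The sequence $\theta_k$ is nonincreasing, and
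\begin{equation}\label{3-4}
\ell_k\ge\theta_k\qquad\text{for all }k .
\end{equation}
Indeed, the chosen pair reaches the current threshold unless there is a scan with $\cV_k=\emptyset$, and in that case $\theta_k=\ell_k/(1+\eta)$.

\begin{lemma}\label{lem-avg}
Let $k$ be a lowering. There is a nonempty set $I$ of indices $t\le k$, all later than any previous lowering, such that
\begin{equation}\label{3-5}
\frac1{|I|}\sum_{t\in I}d_S(\x_t)\le(1+\eta)^2\theta_k\qquad\text{for every }S\in\cP .
\end{equation}
\end{lemma}
\begin{proof}
If $\cV_k=\emptyset$, take $I=\{k\}$. Then $d_S(\x_k)\le\ell_k=(1+\eta)\theta_k$.

Otherwise, exactly $R$ scans have been recorded since the previous lowering, all with the threshold $\theta=(1+\eta)\theta_k$. Let $I$ be the set of their indices, and fix $S\in\cP$. At any scan, every pair in $\cL\cup\cW_2$ has step length less than $\theta$. By \eqref{3-1}, it follows that $d_S(\x_t)\le\Lambda\theta$ for all $t\in I$. Furthermore, once $S$ has belonged to $\cV_t$ for two indices $t\in I$, it lies in $\cW_2$ and cannot belong to a third. Hence $d_S(\x_t)<\theta$ for all but at most two $t\in I$. The left side of \eqref{3-5} is therefore at most $(1+2\Lambda/R)\theta\le(1+\eta)\theta$.
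\end{proof}

The next lemma says that the threshold never falls much below the step length guaranteed by exhaustive search.

\begin{lemma}\label{lem-thr}
For every $k\ge0$ we have $\theta_k\ge(1-4\eta)\sqrt\gamma\,\|\e_k\|_2$.
\end{lemma}
\begin{proof}
The error is nonincreasing and the threshold is constant between lowerings. It is thus enough to treat the lowerings, which we do by induction. If $\cV_k=\emptyset$, as is the case for $k=0$, then \eqref{1-5} gives
\[
(1+\eta)\theta_k=\max_{S\in\cP}d_S(\x_k)\ge\sqrt\gamma\,\|\e_k\|_2,
\]
and the claim follows.

Otherwise let $k'$ be the previous lowering, so that $\theta_{k'}=(1+\eta)\theta_k$. If $\|\e_{k'}\|_2\ge(1+\eta)\|\e_k\|_2$, the claim at $k$ follows from the claim at $k'$. We may therefore assume that
\begin{equation}\label{3-6}
\|\e_{k'}\|_2<(1+\eta)\|\e_k\|_2 .
\end{equation}
Take $I$ from Lemma~\ref{lem-avg}, and put $\vv=|I|^{-1}\sum_{t\in I}\e_t\in\ran(A^*)$. By \eqref{1-5}, the triangle inequality and \eqref{3-5},
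\begin{equation}\label{3-7}
\sqrt\gamma\,\|\vv\|_2\le\max_{S\in\cP}\|P_S\vv\|_2\le(1+\eta)^2\theta_k .
\end{equation}

It remains to show that there is little cancellation in $\vv$. For $t\in I$ we have $\e_k=\e_t-\sum_{l=t}^{k-1}P_{S_l}\e_l$. Since $|\langle\e_t,P_{S_l}\e_l\rangle|\le d_{S_l}(\x_t)\ell_l$ and $\|\e_t\|_2\ge\|\e_k\|_2$, this gives
\[
\re\langle\e_t,\e_k\rangle\ge\|\e_k\|_2^2-\sum_{l=k'}^{k-1}d_{S_l}(\x_t)\,\ell_l .
\]
Average over $t\in I$ and apply \eqref{3-5} to each $S_l$. For $k'\le l<k$, inequality \eqref{3-4} gives $(1+\eta)\theta_k=\theta_l\le\ell_l$. With \eqref{2-1} and \eqref{3-6} we obtain
\[
\begin{aligned}
\|\vv\|_2\|\e_k\|_2\ge\re\langle\vv,\e_k\rangle
&\ge\|\e_k\|_2^2-(1+\eta)\sum_{l=k'}^{k-1}\ell_l^2\\
&=\|\e_k\|_2^2-(1+\eta)\bigl(\|\e_{k'}\|_2^2-\|\e_k\|_2^2\bigr)\\
&\ge\bigl(1+(1+\eta)-(1+\eta)^3\bigr)\|\e_k\|_2^2 .
\end{aligned}
\]
Together with \eqref{3-7}, this yields
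\[
\frac{\theta_k}{\sqrt\gamma\,\|\e_k\|_2}\ge(1+\eta)^{-2}+(1+\eta)^{-1}-(1+\eta)\ge1-4\eta .
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) By \eqref{3-4} and Lemma~\ref{lem-thr},
\[
\ell_k^2\ge(1-4\eta)^2\gamma\|\e_k\|_2^2\ge(1-\epsilon)\gamma\|\e_k\|_2^2,
\]
and \eqref{3-2} follows from \eqref{2-1}. The step is at least as long as that of any candidate, and the candidates include the pairs of TSRK and TRK. With Lemma~\ref{lem-cmp}, this proves the other two claims.

(ii) The number of iterations follows from \eqref{3-2}. Algorithm~\ref{alg1} and the table of cumulative TRK probabilities cost $O(m^2\log m)$. A scan costs $O(m^2)$, including all updates of $\cW_1$ and $\cW_2$. We bound the remaining work in three parts.

\emph{Work outside the scans.} At most $R$ scans are recorded between resets. The two conditions for recording therefore give
\[
|\cW_1|\le R\,\frac{\ln m}{m}|\cP|\le\tfrac12Rm\ln m,\qquad
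|\cW_2|\le R\,\frac{\ln m}{m}\cdot\tfrac12Rm\ln m=\tfrac12R^2\ln^2m .
\]
So there are at most $4m+2+\frac12R^2\ln^2m$ candidates, where $R=O(\epsilon^{-1}\log m)$. Each is evaluated in $O(1)$ operations by \eqref{2-2}, and the step costs $O(m+n)$.

\emph{Scans that are not recorded.} The set $\{S:d_S(\x_k)\ge\theta\}$ is determined before the samples of iteration $k$ are drawn. Suppose it violates one of the two conditions for recording. A scan then requires all $m$ samples from $\cP$, or all $m$ samples from $\cW_1$, to miss a subset of relative size greater than $(\ln m)/m$. This has conditional probability at most $(1-(\ln m)/m)^m\le1/m$. Such scans thus cost $O(m)$ per iteration in expectation.

\emph{Recorded scans.} After the $J$th lowering, the threshold is at most $(1+\eta)^{-J}\|\e_0\|_2$. As long as $\|\e_k\|_2>\tau\|\e_0\|_2$, Lemma~\ref{lem-thr} keeps it above $\frac12\tau\sqrt\gamma\,\|\e_0\|_2$. Hence
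\[
J\le\frac{\ln\bigl(2/(\tau\sqrt\gamma)\bigr)}{\ln(1+\eta)},
\]
and at most $1+RJ=O\bigl(\epsilon^{-2}\log m\log(2/(\tau\gamma))\bigr)$ scans are recorded.

Adding the three parts gives \eqref{3-3}.
\end{proof}

\begin{remark}
Fix $\epsilon$ and let $\tau\le1/2$. The first term of \eqref{3-3} is $O((m+n)K)$, whereas $K$ iterations of exhaustive search cost order $(m^2+n)K$. The second term is within logarithmic factors of reading $AA^*$ once. It is absorbed by the first whenever $1/\gamma\ge m\log^2m$.
\end{remark}

\subsection{Comparison with arbitrary sequences of pairs}\label{sec33}
The next theorem allows the competing pairs to be chosen in any way, even with knowledge of $\x_\star$.

\begin{theorem}\label{thm-opt}
{\rm(i)} For every $A$ there is a starting point $\x_0\ne\x_\star$ such that every iteration of the form \eqref{1-2} satisfies
\[
\|\e_1\|_2^2\ge(1-\gamma)\|\e_0\|_2^2,\qquad
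\|\e_k\|_2\ge\frac{1-k\gamma}{1+k\gamma}\|\e_0\|_2\quad(k\ge1).
\]

{\rm(ii)} Let $\x_0$ be any starting point, let $\x_k$ be generated by Algorithm~\ref{alg3}, and let $\y_k$ be obtained from $\y_0=\x_0$ by any $k\ge1$ steps of the form \eqref{1-2}. Then, for every outcome,
\[
\|\e_0\|_2^2-\|\x_k-\x_\star\|_2^2\ge\frac{1-\epsilon}{9}\bigl(\|\e_0\|_2^2-\|\y_k-\x_\star\|_2^2\bigr).
\]
\end{theorem}
\begin{proof}
(i) Let $\e_0$ be a unit vector attaining the minimum in \eqref{1-5}. The first inequality is immediate. By \eqref{2-1} and the Cauchy--Schwarz inequality,
\[
1-\|\e_k\|_2\le\re\langle\e_0,\e_0-\e_k\rangle\le\sum_{l<k}\|P_{S_l}\e_0\|_2\,\ell_l\le\sqrt{k\gamma\,(1-\|\e_k\|_2^2)} .
\]
Hence $1-\|\e_k\|_2\le k\gamma(1+\|\e_k\|_2)$, which is the second inequality.

(ii) Let $T_l$ and $\tilde\ell_l$ be the pairs and step lengths of the competitor. The two decreases are $\Delta=\sum_{l<k}\ell_l^2$ and $\tilde\Delta=\sum_{l<k}\tilde\ell_l^2$. Let $k'$ be the last lowering with $k'<k$, let $I$ be its set from Lemma~\ref{lem-avg}, and put $\theta=\theta_{k'}$. By \eqref{3-4}, $\ell_l\ge\theta$ for all $l<k$. Therefore
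\[
\theta\sum_{l<k}\ell_l\le\Delta,\qquad
\theta\sum_{l<k}\tilde\ell_l\le\sqrt{k\theta^2\tilde\Delta}\le\sqrt{\Delta\tilde\Delta}.
\]
For $t\in I$, write $\x_t-\y_k$ as a signed sum of steps of the two sequences. This gives
\[
\begin{aligned}
\tilde\Delta-\Delta&\le\|\e_t\|_2^2-\|\y_k-\x_\star\|_2^2\le2\re\langle\e_t,\x_t-\y_k\rangle\\
&\le2\sum_{l<k}\bigl(d_{S_l}(\x_t)\,\ell_l+d_{T_l}(\x_t)\,\tilde\ell_l\bigr).
\end{aligned}
\]
Averaging over $I$ and using \eqref{3-5}, we get
\[
\tilde\Delta-\Delta\le2(1+\eta)^2\sqrt\Delta\,\bigl(\sqrt\Delta+\sqrt{\tilde\Delta}\bigr).
\]
Thus $\sqrt{\tilde\Delta}\le3(1+\eta)^2\sqrt\Delta$. The claim follows because $(1+\eta)^{-4}\ge1-\epsilon$.
\end{proof}

\begin{remark}
By part (i), the constant $1-\epsilon$ in \eqref{3-2} cannot be replaced by a number greater than one, for any matrix or any rule. Also, every sequence of pairs needs at least $1/(3\gamma)$ steps to halve the error from the worst starting point. Algorithm~\ref{alg3} needs at most $\lceil\ln4/((1-\epsilon)\gamma)\rceil$ steps from every starting point. Apart from rounding, the ratio is less than $4.2/(1-\epsilon)$. These statements concern the one-step factor and the halving time. We do not claim that the limiting rate as $k\to\infty$ is optimal.
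\end{remark}

\subsection{A list of pairs for big data problems}\label{sec34}
When $AA^*$ is not stored, TGRK and TSRK spend one product with $A$ per iteration. Algorithm~\ref{alg2} can be run in the same way, since it needs $g_{ij}$ only for the pairs in its list. It remains to find a good list without visiting all pairs.

Sparse spanners of high-dimensional Euclidean sets were constructed in \cite{HIS}. For the distances $s_{ij}$ we combine a random projection with the following result of Har-Peled and Mendel \cite{HM}. Suppose that every ball in an $m$-point metric space is covered by $2^q$ balls of half the radius. Then a graph with stretch $3/2$ and $2^{O(q)}m$ edges can be found with $2^{O(q)}m\log m$ expected operations and distance evaluations.

\begin{theorem}\label{thm-big}
Fix $\delta\in(0,1)$, and suppose that no two rows of $A$ are parallel. In $O(m^{1+\delta}n)$ expected operations one can compute a list of $O(m^{1+\delta})$ pairs, together with their numbers $g_{ij}$, with the following property. With probability at least $1-1/m$, for all consistent right-hand sides and all $k$, Algorithm~\ref{alg2} satisfies
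\[
\|\e_{k+1}\|_2^2\le(1-c_\delta\gamma)\|\e_k\|_2^2 .
\]
Here $c_\delta>0$ and the implied constants depend only on $\delta$.
\end{theorem}
\begin{proof}
Let $d=2+\lceil\delta'\ln m\rceil$, where $\delta'>0$ is chosen below. Let $G\in\mathbb{C}^{n\times d}$ have independent standard complex Gaussian entries, and let $\tilde s_{ij}$ be the sine of the angle between $\va_iG$ and $\va_jG$.

Fix $i\ne j$. After scaling, we may assume that $\va_i$ and $\va_j$ are unit vectors with $\va_j=|g_{ij}|\va_i+s_{ij}\mathbf{w}$, where $\mathbf{w}$ is a unit row orthogonal to $\va_i$. Then
\[
\tilde s_{ij}^{\,2}=s_{ij}^2\,X/Y,\qquad
X=\operatorname{dist}\bigl(\mathbf{w}G,\operatorname{span}(\va_iG)\bigr)^2,\qquad Y=\|\va_jG\|_2^2 .
\]
The variables $X$ and $Y$ have gamma distributions with shapes $d-1$ and $d$. For a gamma variable $Z$ of shape $p$ and $0<t<1$, Chernoff's bound gives
\[
\mathbb{P}(Z\le tp)\le(te^{1-t})^p,\qquad \mathbb{P}(Z\ge p/t)\le(t^{-1}e^{1-1/t})^p .
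\]
Choose $t$, depending only on $\delta'$, so that both bounds are at most $m^{-4}$ for $p\ge\delta'\ln m$. By a union bound, with probability at least $1-1/m$,
\begin{equation}\label{3-8}
(t/\sqrt2)\,s_{ij}\le\tilde s_{ij}\le s_{ij}/t\qquad\text{for all }i\ne j .
\end{equation}

By Lemma~\ref{lem-id}, $\tilde s_{ij}$ is the spectral norm of a difference of two projectors, so it is almost surely a metric. For unit vectors $\y,\mathbf{z}$, the sine of their angle lies between $\omega/\sqrt2$ and $\omega$, where $\omega=\min_{|\alpha|=1}\|\y-\alpha\mathbf{z}\|_2$. Consider points in an $\tilde s$-ball of radius $\varrho$ whose mutual distances exceed $\varrho/2$. They have unit representatives in a Euclidean ball of radius $\sqrt2\varrho$ in $\mathbb{C}^d$, again with mutual distances above $\varrho/2$. By comparing volumes, there are at most $7^{2d}$ of them.

The quoted result therefore applies with $q=O(d)$, and each distance costs $O(d)$. If $\delta'$ is a small enough multiple of $\delta$, it returns $O(m^{1+\delta})$ pairs in $O(m^{1+\delta})$ expected operations. Forming $AG$ and the numbers $g_{ij}$ for these pairs costs $O(m^{1+\delta}n)$. On the event \eqref{3-8}, the list has stretch $3t^{-2}$ for the lengths $s_{ij}$. Theorem~\ref{thm-list} gives the claim with $c_\delta=t^4/9$.
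\end{proof}

\begin{remark}
An iteration now costs one product with $A$ and $O(m^{1+\delta}+n)$ further operations. For dense matrices with $m\le n^{1/\delta}$, this is the same order as a TSRK iteration without $AA^*$.
\end{remark}

\section{Examples}\label{sec4}
Both examples are worked out analytically. We report no numerical experiments, and the constants in Algorithm~\ref{alg3} have not been tuned.

\begin{example}\label{ex1}
Let $m=n=2p$ with $p\ge2$, let $0<\phi<\pi/4$, and let $\vu_i$ be the standard basis vectors. Define $p$ mutually orthogonal blocks of two rows by
\[
\va_{2l-1}=\vu_{2l-1}^*,\qquad \va_{2l}=\cos\phi\,\vu_{2l-1}^*+\sin\phi\,\vu_{2l}^*,\qquad l=1,\dots,p .
\]
The projectors of the blocks add up to the identity, so $\gamma\ge2/m$. By Theorem~\ref{main}, Algorithm~\ref{alg3} needs $O(m\log(2/\tau))$ iterations, whatever the value of $\phi$.

Now start from $\e_0=\sum_l\vu_{2l}$. In each block exactly one residual is nonzero. A step that uses at most one row of each block preserves this property. It multiplies the norm of the error in each block by $1$ or by $\cos\phi$. TGRK and TSRK choose only rows with nonzero residuals here, so all their steps are of this kind. Hence
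\[
\|\e_k\|_2^2\ge(\cos\phi)^{2k}\|\e_0\|_2^2\qquad\text{for TGRK and TSRK}.
\]
TRK chooses both rows of some block with probability $p\sin^2\phi/(p\sin^2\phi+2p(p-1))\le\sin^2\phi$. Hence
\[
\mathbb{E}\|\e_k\|_2^2\ge(\cos\phi)^{4k}\|\e_0\|_2^2\qquad\text{for TRK}.
\]
All three methods need at least order $\phi^{-2}$ iterations to halve the mean squared error, already for $m=4$.

Since $\lambda_{\min}=1-\cos\phi$, the iteration bound $\sum_i\|\va_i\|_2/\sqrt{\lambda_{\min}}$ of the accelerated method in \cite{AQRY} also tends to infinity as $\phi\to0$. So does the bound of \cite{XXZ} for volume sampling with any block size up to $m/2$.
\end{example}

\begin{remark}
In this example, the gap stated for the first TGRK step in \cite[Section~3.2]{LXZ} is $(\sqrt{\lambda_{\min}}-1)^2/(m-1)^2$. It does not tend to zero with $\phi$, whereas the true gap does. That estimate therefore needs a restriction such as $\rho_k\le\sqrt{\lambda_{\min}}$. None of our proofs uses it.
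\end{remark}

\begin{example}
No fixed distribution on pairs can replace the greedy choice. Let $n\ge3$, and let the rows form a $1/2$-net of the unit sphere of $\mathbb{C}^n$ with $m\le5^{2n}$. Every unit vector $\vv$ satisfies $|\va_i\vv|\ge7/8$ for some $i$, so $\gamma>3/4$.

Suppose the pairs are drawn independently from any one distribution. Then $\mathbb{E}P_S$ has trace at most two, and so it has an eigenvalue at most $2/n$. Starting from a corresponding eigenvector, we get
\[
\mathbb{E}\|\e_k\|_2^2\ge\|\mathbb{E}\e_k\|_2^2\ge(1-2/n)^{2k}\|\e_0\|_2^2 .
\]
Such a rule needs at least order $\log m$ iterations to halve the mean squared error, while Algorithm~\ref{alg3} needs at most two.
\end{example}

\section{Conclusions}\label{sec5}
We have shown that the best one-step factor of the two-dimensional Kaczmarz iteration can be approached without comparing all pairs at each step.
\begin{itemize}
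\item A fixed list of $2m$ pairs contains, at every point, a step whose length is within a factor $2\lceil\log_2m\rceil-1$ of the longest.
\item Random sampling and a small memory raise the gap to $(1-\epsilon)\gamma$ at every iteration. The cost per iteration has the same order as for the greedy methods of \cite{LXZ}, apart from a polylogarithmic number of full scans.
\item No rule has a gap larger than $\gamma$ on any matrix, and TRK, TGRK and TSRK can fall short of it by an arbitrarily large factor.
\item A constant fraction of $\gamma$ is attainable without forming $AA^*$.
\end{itemize}
The identity \eqref{2-3} is special to two rows. We do not know whether a comparable result holds for three rows with $O(m)$ candidates per iteration.

\end{document}
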